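# Rounds of Feasibility Checks for Posi-modular Systems with and without Permutation Constraints

Claude

*Autonomous unpublished manuscript*

Let f be a posi-modular function and r a modulotone function on an n-element set V. The transversal problem asks for a smallest R ⊆ V such that f(X) ≥ r(X) whenever X is disjoint from R. Ishii and Makino showed that, if r is π-monotone, the permutation π can take the place of a basic tree: a greedy algorithm solves the problem by n successive feasibility checks. We ask how far these checks can be parallelized, when the system is accessed through checks and polynomially many are allowed in each round.

Given a basic tree, O(log n) rounds suffice. Given π instead, we show that Ω(n^{1/4}/log^{1/2} n) rounds are necessary, even for randomized algorithms and for source location on a hidden forest of stars with known demands. On instances with optimum at most k ≤ n^{1/4−δ}, for fixed δ > 0, finding one element per round is optimal up to a constant factor.

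When neither a permutation nor a tree is given, we determine the randomized round complexity up to logarithmic factors. Then Ω(n^{1/3}/log^{2/3} n) rounds are necessary, and O(n^{1/3} log⁴ n) rounds suffice for every posi-modular system, whether or not r is π-monotone.

## 1. Introduction

Let V be a set of n elements, f : 2^V → ℝ a posi-modular function, and r : 2^V → ℝ a modulotone function with f(∅) ≥ r(∅). The subject of this paper is the following problem:

  Minimize |R|
  subject to f(X) ≥ r(X) for all X ⊆ V − R,  (1)
       R ⊆ V.

Sakashita et al. [8] introduced it to unify the source location and external network problems, and proved that its minimal deficient sets form a tree hypergraph. Algorithms for it are built on the *feasibility check*, which tells whether a given R satisfies the constraint. With a basic tree of the hypergraph at hand, n checks suffice. Without one, the algorithm of van den Heuvel and Johnson [2] uses O(n³) checks.

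Ishii and Makino [4] proved that, for π-monotone r, some basic tree is ordered consistently with π. Hence n checks suffice if π is known, although the tree is never computed. This explains the greedy algorithm of Tamura et al. [9] for source location.

Each check of the greedy algorithm depends on the previous answers. Suppose that polynomially many checks can be made simultaneously, in one *round*. Two questions then arise: (i) is π still as useful as a basic tree? (ii) how many rounds does Problem (1) need in general? We prove the following bounds for randomized algorithms.

| Given besides the checks | Rounds necessary | Rounds sufficient |
|---|---|---|
| a basic tree | – | ⌊log₂ n⌋ + 1 |
| π, for π-monotone r | Ω(n^{1/4}/log^{1/2} n) | O(n^{1/3} log n) |
| the same, with optimum at most k ≤ n^{1/4−δ} | Ω(k) | k + 1 |
| nothing | Ω(n^{1/3}/log^{2/3} n) | O(n^{1/3} log⁴ n) |

Here δ > 0 is fixed. The upper bounds in the first and third rows are simple observations, and the other entries are the main results. They answer (i) negatively, with an exponential gap, and answer (ii) up to logarithmic factors. The lower bounds hold for source location on forests of stars, provided that the graph is accessible only through checks. To our knowledge, neither a polynomial lower bound nor a sublinear upper bound on the rounds for Problem (1) was known.

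The closest earlier work is that of Karp, Upfal and Wigderson [5]. Their randomized algorithm for independence systems finds an inclusion-wise minimal transversal in O(√n) rounds, but this can be far from minimum. They also proved an Ω((n/log n)^{1/3}) bound for finding a basis of a partition matroid, whose circuits do not form a tree hypergraph. Our lower bounds use their idea of staggered thresholds. The additional task is to hide the structure inside a tree hypergraph, even from an algorithm that knows π.

Khanna, Putterman and Song [6] matched the partition matroid bound up to logarithmic factors. They peel off elements found through the first circuits of random orders, and Subsection 4.1 applies this idea to arbitrary monotone families. Balkanski, Hanguir and Wang [1] showed that pairwise disjoint hyperedges can be learned in polylogarithmically many rounds, and that this needs Ω(log log n) rounds. We use their way of intersecting the hyperedges inside a set. Our treatment of long paths follows the tree contraction of Miller and Reif [7].

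Section 2 collects definitions and known facts. Section 3 proves the lower bounds. Section 4 computes the optimal value, and also an optimal solution when π is given. Section 5 finds an optimal solution in general, and Section 6 lists what remains open.

## 2. Preliminaries

We write X + v and X − v for adding and removing one element. A *subtree* of a tree T is a nonempty vertex set inducing a connected subgraph. If T is rooted, T(v) consists of v and its descendants, and the *top* of a subtree is its vertex nearest the root. Of two intersecting subtrees, one contains the top of the other.

A family of sets is a *tree hypergraph* with *basic tree* T if all its members are subtrees of T. A *transversal* of a family is a set meeting every member.

In a rooted forest, the *rank* of a node with m descendants, itself included, is ⌊log₂ m⌋. Ranks do not decrease toward the root, and a node has at most one child of its own rank. Thus the nodes of each rank form disjoint vertical paths, which we call *chains*.

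### 2.1 Posi-modular Systems

A function f is *posi-modular* if f(X) + f(Y) ≥ f(X − Y) + f(Y − X) for all X and Y. A function r is *modulotone* if each nonempty X has an element v such that r(Y) ≥ r(X) whenever v ∈ Y ⊆ X. It is *π-monotone*, for a bijection π : V → {1, …, n}, if

  r(X) = max{p(v,U) | v ∈ X ⊆ V − U}

for all nonempty X, where p(u,U) ≥ p(v,U) whenever π(u) ≥ π(v).

A set X is *deficient* if f(X) < r(X). Let 𝒲 be the family of minimal deficient sets. The feasible sets of Problem (1) are its transversals. We call X *dependent* if it contains a member of 𝒲, and *independent* otherwise. One check of V − X tells which.

**Theorem 2.1** ([8]) 𝒲 is a tree hypergraph. □

**Theorem 2.2** ([4, Theorem 3.2]) If r is π-monotone, then 𝒲 has a rooted basic tree in which π increases from each vertex to its parent. □

In the *source location problem*, we have an undirected graph on V with edge capacities, and demands d : V → ℝ₊. A set S is feasible if each v ∉ S can receive a flow of value d(v) from S. This is Problem (1) with f the cut function and r(X) = max{d(v) | v ∈ X}. This r is π-monotone for any π that sorts V by demand [4].

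### 2.2 The Greedy Solution

Consider a family of subtrees of a rooted tree T. Scan the vertices, children before parents, and put v into R* if T(v) contains a member disjoint from the current R*. For s ∈ R*, let K_s consist of the vertices v for which s is the first element of R* on the path from v to the root. The following is standard.

**Lemma 2.3** R* is a transversal, and each of the disjoint sets K_s contains a member. Hence |R*| is both the minimum size of a transversal and the maximum number of disjoint members.

*Proof.* After v is scanned, all members inside T(v) are hit. Thus the member that caused the choice of s contains s. It is connected and avoids the other elements of R* in T(s), so it lies in K_s. □

For an explicitly listed tree hypergraph, a basic tree can be found in polynomial time [10], and hence so can both optima.

**Proposition 2.4** (i) Given a basic tree, Problem (1) can be solved in ⌊log₂ n⌋ + 1 rounds. (ii) If r is π-monotone and π is given, it can be solved in k + 1 rounds, where k is the optimum.

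*Proof.* (i) Suppose that the set R′ of elements of R* of rank less than t in T is known. For each v of rank t, test the dependence of T(v) − R′. Also test T(v) − T(u) − R′ for every proper descendant u of rank t.

A member of 𝒲 inside T(v) − (R* − v) contains v, so it avoids T(u) for every u ∈ R* strictly below v. Hence v ∈ R* if and only if the set tested for the highest such u of rank t is dependent. If there is no such u, we use T(v) − R′. This decides each chain of rank t from the bottom up without further checks.

(ii) Let v₁, …, v_n be in increasing order of π. By Theorem 2.2, R* is obtained by adding v_j whenever the current set together with v_{j+1}, …, v_n is infeasible. One round finds the next such j. □

## 3. Lower Bounds

Fix a constant c ≥ 1, and let n be sufficiently large. In this section, an algorithm is randomized, makes at most n^c checks per round, and may compute without limit. It has to output only the optimal value, with probability at least 2/3 on each instance.

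**Theorem 3.1** Consider source location on forests of stars, where the algorithm is given d, and hence π, and accesses the graph only through checks.

(i) Every algorithm needs Ω(n^{1/4}/log^{1/2} n) rounds in the worst case.

(ii) Let δ > 0 be fixed and L = ⌈(c+2)/δ⌉. For L < k ≤ n^{1/4−δ}, every algorithm needs ⌊(k−1)/L⌋ rounds in the worst case over instances with optimum at most k.

**Theorem 3.2** If d is also hidden, every algorithm needs Ω(n^{1/3}/log^{2/3} n) rounds in the worst case, even on forests of stars with unit capacities.

The two theorems share one construction and one analysis.

### 3.1 Construction

Let ℓ, L and a be positive integers, and put

  γ = ⌈2√((c+3) ln n)⌉,  h_t = (ℓ + 1 − t)²γ² for t = 1, …, ℓ.

We will choose the parameters so that

  (h₁/a)^L ≤ n^{−c−2}.  (2)

Fix z ∈ V. A *layout* consists of disjoint stars in V − z, with L stars on each of the levels 1, …, ℓ. A star of level t is *violated* by S if S contains neither its center nor h_t or more of its leaves.

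For 0 ≤ t ≤ ℓ, let O_t be the oracle that accepts S if z ∈ S and no star of level at most t is violated. Its smallest accepted sets have size tL + 1.

We draw a layout uniformly from one of two classes.

**(A)** Fix disjoint blocks B₀, …, B_ℓ ⊆ V − z, each of size L(ℓa + 1). A star of level t has its center in B_t and a leaves in each of B₀, …, B_{t−1}.

**(B)** Each star has a leaves and may lie anywhere in V − z.

Every O_t is the feasibility oracle of a source location instance, as follows.

In class (A), put Δ₀ = 1 and Δ_j = h₁⋯h_j. Let d = Δ_j on B_j, d(z) = nΔ_ℓ, and d = 0 elsewhere. These demands depend on neither t nor the layout. Give the edges of each star of level u ≤ t capacity Δ_{u−1}. Join all remaining vertices to z with capacity Δ_ℓ.

The demand of z forces z ∈ S, and this satisfies all its neighbors. A center of level u ≤ t is satisfied exactly when its star is not violated. In that case the star contains a source, so its leaves, whose demands are at most Δ_{u−1}, are satisfied as well. Thus the oracle is O_t.

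In class (B), keep the stars of level at most t with unit capacities, and let all other vertices be isolated. Give demand h_u to each center of level u ≤ t, demand 1 to z, and demand 0 to all other vertices. Again the oracle is O_t.

### 3.2 Analysis

The next lemma says that the first unknown level conceals all later ones.

**Lemma 3.3** Let 1 ≤ t < ℓ. Fix the stars of levels less than t, and fix S ⊆ V. In either class, the conditional probability that O_t(S) ≠ O_ℓ(S) is at most 2n^{−c−2}.

*Proof.* Let N be the number of leaves in S of a given star of level u ≥ t, and let μ_u be its mean.

In class (A), let q_j be the fraction of the still unused vertices of B_j that lie in S. Then N is a sum of independent hypergeometric variables, and μ_u = a(q₀ + ⋯ + q_{u−1}). All L centers of level t lie in S with probability at most q_t^L. In class (B), the same holds with a single fraction q and μ_u = aq. In both classes, therefore:

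- μ_u is nondecreasing in u;
- all centers of level t lie in S with probability at most (μ_{t+1}/a)^L.

Write μ = μ_u. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [3, Theorem 4]. Hence E[x^N] ≤ exp(μ(x−1)) for x > 0. Apply Markov's inequality with x = √(h/μ), and use x^{−h} ≤ exp(h(1/x − 1)). This gives the bound exp(−(√μ − √h)²) for Pr[N ≤ h] if 0 < h ≤ μ, and for Pr[N ≥ h] if h > μ. The case μ = 0 is trivial. Note also that exp(−γ²/4) ≤ n^{−c−3}.

(Case-1) √μ_{t+1} ≥ √h_{t+1} + γ/2. Then √μ_u − √h_u ≥ γ/2 for all u > t. There are at most n stars. So, except with probability n^{−c−2}, no star of level above t is violated, and the oracles agree.

(Case-2) Otherwise, √μ_t ≤ √μ_{t+1} < √h_t − γ/2. Except with probability n^{−c−2}, every star of level t has fewer than h_t leaves in S. By μ_{t+1} ≤ h₁ and (2), one of their centers is outside S, except with probability n^{−c−2}. Then both oracles reject S. □

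*Proof of Theorems 3.1 and 3.2.* Suppose that an algorithm uses at most ℓ − 1 rounds. Consider the auxiliary run in which round t is answered by O_t. Its checks in round t depend only on the random bits and on the stars of levels less than t.

By Lemma 3.3, with probability at least 1 − 2/n every answer in this run agrees with O_ℓ. Every answer then also agrees with O_{ℓ−1}, which lies between O_t and O_ℓ. In this event, the algorithm gives the same output on the instances O_{ℓ−1} and O_ℓ, whose optima differ. Its average success probability is thus at most 1/2 + 1/n < 2/3. Hence ℓ rounds are necessary whenever (2) holds and the layout fits into V.

Take a = 2h₁ and L = ⌈(c+2) log₂ n⌉. Class (A) needs O(ℓ⁴ log² n) vertices, and class (B) needs O(ℓ³ log² n). This proves Theorems 3.1(i) and 3.2.

For Theorem 3.1(ii), take L as stated, a = ⌈n^δ⌉h₁ and ℓ = ⌊(k−1)/L⌋. Class (A) then needs O(k⁴n^δ log n) = o(n) vertices, and the optimum is at most ℓL + 1 ≤ k. □

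## 4. Algorithm for the Optimal Value

In this section and the next, we use only that 𝒲 is a tree hypergraph. Its basic tree T is unknown to the algorithm. A problem is *solved in N rounds* if the output is always correct and, with probability 1 − O(1/n), the algorithm stops within N rounds, each with polynomially many checks and computation steps.

**Theorem 4.1** The optimum k of Problem (1), together with k disjoint dependent subtrees of T, can be found in O(n^{1/3} log n) rounds.

**Corollary 4.2** If r is π-monotone and π is given, Problem (1) can be solved in O(n^{1/3} log n) rounds.

*Proof.* Let V_j = {v | π(v) ≤ j}. For all j in parallel, compute the optimum k_j for the members of 𝒲 inside V_j. A check for this family is simulated by adding V − V_j to the checked set. In the tree of Theorem 2.2, K_s ⊆ V_j for all s ∈ R* ∩ V_j. Hence k_j = |R* ∩ V_j|, and these numbers determine R*. The proof below gives an exponentially small failure probability, so the round bound holds for all n runs together. □

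### 4.1 Removing Relevant Elements

Let |U| ≤ n, and let 𝒜 ⊆ 2^U be closed under taking supersets, with ∅ ∉ 𝒜. An element v is *relevant* if there is a set A ∈ 𝒜 with A − v ∉ 𝒜. Such a set is a *witness* for v.

**Algorithm 1** PEEL(U, 𝒜)

**Ensure:** A set J of relevant elements with U − J ∉ 𝒜, and a witness for each.

1. J := ∅.
2. While U − J ∈ 𝒜, do the following. Draw 100n³ random orders of U − J and test all their prefixes. For each order, take its shortest prefix in 𝒜, and add the last element to J with this prefix as witness.
3. Output J and the witnesses.

**Lemma 4.3** With probability at least 1 − n²e^{−n}, PEEL makes at most 11n^{1/3} + 1 iterations.

*Proof.* Let U_t be U − J at the start of iteration t, and let J_t be the set added in that iteration. Let X contain each element of U_t independently with probability p, and put

  φ_t(p) = Pr[X ∈ 𝒜],  β_{t,v}(p) = Pr[X + v ∈ 𝒜 and X − v ∉ 𝒜].

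The polynomial φ_t increases from 0 to 1. Russo's formula gives φ_t′ = Σ_v β_{t,v} ≤ n. Define p_t by φ_t(p_t) = 1/2.

Generate a random order by independent uniform labels in [0,1]. This shows that one order selects v with probability ∫₀¹ β_{t,v}. If this is at least 1/(100n²), then v is missed with probability at most e^{−n}. There are at most n iterations. So, with the stated probability, every iteration satisfies

  Σ_{v ∈ U_t − J_t} ∫₀¹ β_{t,v}(p) dp ≤ 1/(100n).  (3)

We claim that φ_{t+1}(p_t) ≤ 1/4 if iteration t + 1 takes place. Otherwise, φ_t ≤ 3/4 and φ_{t+1} > 1/4 throughout [p_t, p_t + 1/(4n)] ⊆ [0,1]. For p in this interval, obtain X′ from X by resampling the elements of U_{t+1}. The events X ∉ 𝒜 and X′ ∩ U_{t+1} ∈ 𝒜 are independent. Thus resampling changes membership in 𝒜 with probability at least 1/16.

If we resample one element at a time, we see that this probability is at most Σ_{v ∈ U_{t+1}} β_{t,v}(p). Integration makes the left side of (3) at least 1/(64n), a contradiction.

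Next, the functions (1[v ∈ X] − p)/√(p(1−p)) are orthonormal with mean zero. Their inner products with the indicator of 𝒜 are √(p(1−p)) β_{t,v}(p). This indicator has variance at most 1/4, so the Bessel and Cauchy–Schwarz inequalities give

  Σ_{v ∈ J_t} β_{t,v}(p) ≤ √|J_t| · θ′(p), where θ(p) = arcsin √p.

For t ≥ 2, the claim gives p_t > p_{t−1}, and with (3),

  1/4 ≤ φ_t(p_t) − φ_t(p_{t−1}) ≤ √|J_t| (θ(p_t) − θ(p_{t−1})) + 1/100.

So θ increases by at least 1/(5√|J_t|). Since 0 ≤ θ < 2, at most 10n^{1/3} iterations t ≥ 2 have |J_t| ≤ n^{2/3}. Since the sets J_t are disjoint, at most n^{1/3} iterations have |J_t| > n^{2/3}. □

### 4.2 Finding Disjoint Dependent Subtrees

For a dependent set X, let

  core(X) = {v ∈ X | X − v is independent}.

It is computed in one round. It equals the intersection of all members of 𝒲 inside X, so it is a subtree or empty.

The algorithm below tries to delete s and all neighbors of K_s. The rest of K_s then becomes irrelevant and survives PEEL.

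**Algorithm 2** PACKING

**Ensure:** A maximum family of disjoint dependent subtrees.

1. ℱ := ∅.
2. Perform ⌊log₂ n⌋ + 1 phases. In each phase, do (a)–(c) in parallel for all s ∈ V and all P ⊆ V − s with |P| ≤ 2.
   - (a) Let M be the union of all minimum transversals of ℱ′ = {Y ∈ ℱ | Y ∩ (P + s) = ∅}.
   - (b) Put U := V − M − P − s. Obtain J by applying PEEL to the dependent subsets of U. Put X := (U − J) + s.
   - (c) If X is dependent, apply PEEL to {A ⊆ X | X − A is independent}, obtaining J′ and witnesses A_v. At the end of the phase, add to ℱ the set Y = ⋃_{v ∈ J′} core((X − A_v) + v).
3. Output a maximum disjoint subfamily of ℱ.

**Lemma 4.4** The set Y in (c) is a dependent subtree. Each of its vertices lies in a member of 𝒲 that is inside X and contains s.

*Proof.* Since X − s is independent, every member inside X contains s. By the definition of a witness, (X − A_v) + v is dependent and X − A_v is not. The corresponding core is thus a subtree containing v and s, and it lies in a member inside X. Hence Y is a subtree containing J′. Finally, the stopping condition of PEEL says that X − (X − J′) = J′ is dependent. □

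In particular, ℱ is an explicit tree hypergraph of polynomial size. Steps 2(a) and 3 therefore take polynomial time and no checks. Indeed, v ∈ M exactly when discarding the members through v lowers the optimum of ℱ′.

*Proof of Theorem 4.1.* The round bound follows from Lemma 4.3. For correctness, root T arbitrarily, and regard R* as a forest ordered by ancestry in T. We show by induction on t that, after phase t + 1, every s of rank t in this forest has a set Y_s ∈ ℱ with Y_s ⊆ K_s. By Lemma 2.3, this proves the theorem.

Let s have rank t, and let u be its child of rank t in R*, if there is one. In phase t + 1, consider the set P consisting of u and the parent of s in T, omitting either if it does not exist. Put B = T(s) − s − T(u), where T(u) = ∅ if u does not exist.

Every member of ℱ′ is a subtree avoiding s and u, so it is inside B or disjoint from B. Every x ∈ R* ∩ B has rank less than t. By induction, ℱ′ contains the disjoint sets Y_x ⊆ K_x ⊆ B. Moreover, R* ∩ B hits all members of ℱ′ inside B, because they are dependent. It is thus a minimum transversal of these members, and every minimum transversal of them lies in the union of the sets Y_x. Consequently,

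  R* ∩ B ⊆ M ∩ B ⊆ ⋃_{x ∈ R* ∩ B} K_x.

It follows that M ∪ P avoids K_s. It also contains every neighbor of K_s in T, since these are the parent of s in T and the children of s in R*. Hence a member of 𝒲 inside U + s that meets K_s lies in K_s. Such a member contains s, since R* ∩ K_s = {s}.

No vertex of K_s − s is therefore relevant in (b). Thus K_s ⊆ X, and X is dependent by Lemma 2.3. By Lemma 4.4, step (c) produces a dependent subtree inside K_s. □

## 5. Algorithm for Problem (1)

**Theorem 5.1** For every posi-modular f and modulotone r with f(∅) ≥ r(∅), Problem (1) can be solved in O(n^{1/3} log⁴ n) rounds by feasibility checks alone.

Let Y₁, …, Y_k be the subtrees from Theorem 4.1. We assume k ≥ 2, since otherwise it suffices to check all sets of size at most one. A minimum transversal takes exactly one vertex from each Y_i, and it remains to make these choices consistently.

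A *box* is a tuple C of subtrees C_i ⊆ Y_i, called *domains*. A *selection* from C is a transversal x = (x₁, …, x_k) with x_i ∈ C_i. A box is *solvable* if it has a selection. For i ≠ j, vertices y ∈ C_i and w ∈ C_j are *compatible* if they form a transversal together with all vertices of the other domains. One round determines all compatible pairs.

### 5.1 Operations on Boxes

**Lemma 5.2** Solvability of a box can be decided deterministically in ⌊log₂ n⌋ + 1 rounds.

*Proof.* In each round, determine the compatible pairs for the current domains. Then, without further checks, repeatedly delete any vertex that has no compatible partner left in some other domain. No vertex of a selection is ever deleted. We show that, if the box is unsolvable, some domain becomes empty within the stated number of rounds.

By Lemma 2.3, the family 𝒲 ∪ {C₁, …, C_k} has k + 1 disjoint members. Hence some family 𝒫 of disjoint members of 𝒲 meets fewer than |𝒫| domains. Take 𝒫 minimal. It then meets exactly |𝒫| − 1 domains, and each of them meets at least two members of 𝒫.

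The intersection graph of 𝒫 and these domains is bipartite. It is also chordal, as an intersection graph of subtrees, so it is a forest. Counting its edges shows that it is a tree in which each domain has degree two. We may thus view the domains as the edges of a tree Q on 𝒫, with the following property:

(∗) Each node of Q meets no domain other than its incident edges.

Consider one round. If Q has a single node, no pair is compatible, and a domain becomes empty. Otherwise, let W₀, …, W_m be a path in Q such that W₀ is a leaf, the inner nodes have degree two, and W_m does not have degree two.

After the deletions, the domain between W_{j−1} and W_j is inside W_{j−1} for every j. For j = 1 this follows from (∗). If it holds for j < m, that domain now avoids W_j. By (∗), every vertex of the next domain outside W_j has then lost all its partners in it.

If W_m is a leaf, the last domain also lies in W_m, so it is empty. Otherwise, the last domain no longer meets W_m. Removing W₀, …, W_{m−1} for every leaf W₀ then leaves a tree satisfying (∗). Each node of degree at most one in the new tree has lost at least two paths. So the number of such nodes, initially at most n, is at least halved in each round. □

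**Lemma 5.3** Let C be solvable, and let D_i be the set of vertices of C_i that occur in selections from C.

(i) Each D_i is a subtree.

(ii) Each member of 𝒲 contains some D_i or meets at least two of them.

(iii) For every y ∈ V, the vertices of D₁, …, D_k nearest to y form a selection.

*Proof.* While some W ∈ 𝒲 meets exactly one domain and does not contain it, intersect that domain with W. This preserves all selections, and ends with subtrees D_i′ ⊇ D_i satisfying (ii).

Root T at y. If W meets two of these subtrees, its top lies outside one of them, and W contains the top of that one. Hence (iii) holds for the sets D_i′. Taking y ∈ D_i′ shows that D_i′ = D_i. □

The box D is computed in O(log n) rounds by applying Lemma 5.2, in parallel, with each vertex in turn as a singleton domain.

Let C be solvable and let I be a set of indices. For i ∈ I, call y ∈ C_i *safe* if, for every selection x from C, some selection x′ from C has x′_i = y and x′_j = x_j for all j ∈ I − i.

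**Lemma 5.4** In O(n^{1/3} log² n) rounds, we can find I′ ⊆ I and vertices y_i (i ∈ I′) that occur together in a selection from C. With probability at least 1 − n^{−3}, the set I′ contains every index having a safe vertex.

*Proof.* Start with I′ = ∅ and lists H_i = C_i. A *trial* draws y_i uniformly from H_i for each i ∈ I − I′ with H_i ≠ ∅. It applies PEEL to the family of sets A of these indices for which no selection uses all y_i with i ∈ A ∪ I′. Membership is decided by Lemma 5.2. The returned indices and their drawn vertices are *rejected*. A safe vertex is never rejected, since its index is irrelevant.

A *step* runs n² independent trials in parallel, and deletes all rejected vertices from the lists. It then adds to I′ the unrejected indices of the first trial, with their vertices. The stopping condition of PEEL ensures that a selection using all accepted vertices exists.

Let i ∈ I − I′ have a safe vertex, so that H_i never becomes empty. Call y ∈ H_i *bad* if a trial rejects it with probability at least 1/2, given that y is drawn.

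If at most half of H_i is bad, the step accepts i with probability at least 1/4. Otherwise, it deletes all bad vertices with probability at least 1 − ne^{−n/2} ≥ 1/4, and so at least halves H_i. This can happen at most log₂ n times. Hence O(log n) steps suffice with the stated probability, and each takes O(n^{1/3} log n) rounds. □

### 5.2 Choosing the Vertices

An index is *fixed* once its vertex has been chosen, and *open* until then. Let D be the box obtained by Lemma 5.3 from the chosen singletons and the sets Y_i of the open indices.

For distinct open i and j, let G_{ij} consist of the vertices of D_i that are compatible, in D, with all vertices of D_j. Call i and j *linked* if G_{ij} ≠ D_i. This relation is symmetric.

The set G_{ij} is the intersection of D_i with all W ∈ 𝒲 that avoid the domains other than D_i and D_j and do not contain D_j. By Lemma 5.3(ii), each such W contains D_i or meets both domains. We obtain two facts:

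- G_{ij} is a subtree containing the vertex of D_i nearest to D_j.
- If i and j are linked, some member of 𝒲 meets D_i and D_j and no other domain.

**Algorithm 3** SELECT

**Require:** The subtrees Y₁, …, Y_k.

**Ensure:** A minimum transversal.

Repeat the following phase until all indices are fixed.

1. Compute D, the sets G_{ij}, and the graph of links.
2. Take the subgraph induced by the indices with at most two links. Orient each component as a directed path or cycle, choosing one of the two directions at random.
3. For a set A of the resulting arcs, let D^A be D with D_i replaced by G_{ij} for each (i,j) ∈ A. Apply PEEL to {A | D^A is unsolvable}. Put C := D^A, where A consists of the arcs not returned.
4. Put each open index into I independently with probability 1/2. Apply Lemma 5.4 to C and I, and fix the indices it returns at their vertices.

*Proof of Theorem 5.1.* The fixed vertices always extend to a selection, so the output is a minimum transversal. A phase takes O(n^{1/3} log² n) rounds. It remains to bound the number of phases by O(log² n).

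Root T arbitrarily, and make the indices a forest by the ancestry of the tops of the sets Y_i. Suppose that all indices of rank less than t are fixed. We show that O(log n) further phases fix all indices of rank t with probability 1 − O(n^{−2}). Summing over the ranks then proves the theorem.

Let Γ be a chain of rank t. Its *spine* Z is the path in T from the top of its lowest Y_i to the root. Every Y_i with i ∈ Γ meets Z. Write g_i for the top of the current D_i. For i ∈ Γ and open j ≠ i, we have:

  if D_j meets T(g_i), then Y_j ⊆ T(g_i), j ∈ Γ and g_i ∈ Z.  (4)

Indeed, Y_j is connected and avoids g_i, which gives the inclusion. Thus j is an open index below i, so it lies in Γ. Then Y_j meets Z, and hence g_i ∈ Z.

**Claim 5.5** If i is open and T(g_i) meets no other open domain, the next phase fixes i with probability at least 1/3.

*Proof.* Every G_{ij} contains g_i, so g_i ∈ C_i. In any selection from C, replace x_i by g_i. A member of 𝒲 that is now missed contains x_i but not g_i, so it lies in T(g_i). It avoids the fixed vertices. Thus it meets only the domain D_i and does not contain it, contrary to Lemma 5.3(ii). Hence g_i is safe whenever i ∈ I, and Lemma 5.4 applies. □

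**Claim 5.6** If i ∈ Γ and D_i meets Z, it continues to do so while i is open.

*Proof.* Regard the indices as fixed one at a time. When j is fixed at y ∈ D_j, the vertex of D_i nearest to y remains in D_i, by Lemma 5.3(iii). If y ∉ T(g_i), this vertex is g_i ∈ Z. Otherwise, (4) shows that Y_j meets Z. All vertices of Y_j have the same nearest vertex in D_i, and it therefore lies on Z. □

By (4), Claim 5.5 applies to every open index of Γ whose domain misses Z. After O(log n) phases, all such indices are fixed with the required probability. By Claim 5.6, no new ones appear.

In any later phase, renumber the open indices of Γ as 1, …, m, in the order in which their domains meet Z from the bottom. By (4), the open domains meeting T(g_i) are exactly D₁, …, D_i.

A subtree joining two domains passes through every domain that meets Z between them. Hence an index j < m can be linked only to j − 1 and j + 1. The sets G_{j,j−1} and G_{j,j+1}, when defined, meet Z, and the latter contains g_j.

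**Claim 5.7** Let x be a selection from D, and let 1 ≤ a ≤ b ≤ m. Suppose that a = 1 or x_{a−1} ∈ G_{a−1,a}. Obtain x′ by replacing x_a, …, x_b by g_a, …, g_b and, if a > 1, replacing x_{a−1} by its nearest vertex on Z. Then x′ is a selection from D.

*Proof.* Every subtree that contains x_{a−1} and meets Z also contains x′_{a−1}. This applies to D_{a−1} and to G_{a−1,a}.

Suppose that x′ misses W ∈ 𝒲. Then W contains no domain and no fixed vertex, so it meets at least two open domains by Lemma 5.3(ii). It also contains some replaced vertex x_j.

(Case-1) j = a − 1. Then W lies in a component of T − Z attached to x′_{a−1}. No open domain other than D_{a−1} meets this component, a contradiction.

(Case-2) j ≥ a. Since W avoids g_j, it lies in T(g_j). It thus meets a lower open domain and contains g_{j−1}. As W avoids x′, this forces j = a > 1. If W meets an open domain below D_{a−1}, it contains D_{a−1} ∩ Z. Otherwise, it meets only D_{a−1} and D_a, and so it contains G_{a−1,a}. In both cases it contains x′_{a−1}, a contradiction. □

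Now let 1 < i < m. With probability at least 1/8, step 2 creates no arc (i, i−1), and step 4 has i ∈ I and i − 1 ∉ I. We show that g_i is then safe.

First, C_{i−1} ⊆ G_{i−1,i}. This is immediate if i − 1 and i are not linked. Otherwise, let a be the least index such that a, a+1, …, i are consecutively linked. All these links are oriented upward. If a > 1, then G_{a−1,a} = D_{a−1} by the choice of a.

Take any solvable D^A, and apply Claim 5.7 with b = i − 1 to one of its selections. The new vertices satisfy g_j ∈ G_{j,j+1} for a ≤ j < i. If a > 1, the vertex x′_{a−1} stays in its domain in D^A, since that domain is a subtree meeting Z. Thus the box remains solvable when the arc (i−1, i) is added to A. This arc is therefore irrelevant in step 3, and C_{i−1} = G_{i−1,i}.

Second, C_i is D_i or G_{i,i+1}, so it contains g_i. Apply Claim 5.7 with a = b = i to any selection from C. Since C_{i−1} meets Z, the result is again a selection from C. It uses g_i, and the only other coordinate that may change is i − 1 ∉ I. Hence g_i is safe.

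By Lemma 5.4 and Claim 5.5, every open index of Γ except the highest is fixed with probability at least 1/10 in each phase. After O(log n) phases, at most one is left, and Claim 5.5 fixes it in O(log n) more. A union bound over the indices of rank t gives the required probability. □

## 6. Concluding Remarks

We have studied how many rounds of polynomially many feasibility checks Problem (1) requires. The permutation of a π-monotone function replaces a basic tree in the sequential greedy algorithm, but it cannot do so in parallel: a tree allows logarithmically many rounds, while with π alone polynomially many are necessary. With no additional information, the randomized round complexity is n^{1/3} up to logarithmic factors.

When π is given, our bounds match for optima up to n^{1/4−δ}. For unrestricted optima, we have not determined the exponent, which lies between 1/4 and 1/3. The deterministic round complexity, and the corresponding question for the fractional problem of [4], also remain open.

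## References

1) E. Balkanski, O. Hanguir, and S. Wang, Learning low degree hypergraphs, Proceedings of COLT, 2022; arXiv:2202.09989.

2) J. van den Heuvel and M. Johnson, Transversals of subtree hypergraphs and the source location problem in digraphs, Networks 51 (2008), 113–119.

3) W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963), 13–30.

4) T. Ishii and K. Makino, Posi-modular systems with modulotone requirements under permutation constraints, IPSJ SIG Technical Report 2009-AL-127, No. 5, 2009.

5) R. M. Karp, E. Upfal, and A. Wigderson, The complexity of parallel search, Journal of Computer and System Sciences 36 (1988), 225–253.

6) S. Khanna, A. Putterman, and J. Song, On the parallel complexity of finding a matroid basis, Proceedings of FOCS, 2025.

7) G. L. Miller and J. H. Reif, Parallel tree contraction and its application, Proceedings of FOCS, 1985, pp. 478–489.

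8) M. Sakashita, K. Makino, H. Nagamochi, and S. Fujishige, Minimum transversals in posi-modular systems, SIAM Journal on Discrete Mathematics 23 (2009), 858–871.

9) H. Tamura, H. Sugawara, M. Sengoku, and S. Shinoda, Plural cover problem on undirected flow networks, IEICE Transactions J81-A (1998), 863–869 (in Japanese).

10) R. E. Tarjan and M. Yannakakis, Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs, SIAM Journal on Computing 13 (1984), 566–579.
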